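\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\g}{\mathfrak g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{\textbf{#1}}\ }
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Viable sets and the support of the law for\\ Navier--Stokes equations with transport noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

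\begin{abstract}
We consider the Navier--Stokes equations with Stratonovich transport noise,
\[
du=\Pi\big[\nu\Delta u-(u\cdot\nabla)u+f\big]dt+\sum_k\Pi\big[(\sigma_k\cdot\nabla)u\big]\circ dW^k,
\]
in dimension $d\ge2$, on a bounded domain with no-slip condition or on the torus. Here $\nu>0$ and $f\in L^2$ does not depend on time. We assume that $\sum_k|\sigma_k|^2$ is bounded, that the fields $\sigma_k$ span a dense subspace of the energy space, and that the domain, if planar, is not rotationally symmetric. On the two-dimensional torus four shear fields suffice. For every Leray--Hopf martingale solution, we prove that a continuous path issued from the initial datum is followed uniformly in $L^2$, to any accuracy and with positive probability, if and only if it satisfies the energy inequality. Uniqueness of solutions is not needed. It follows that the support of the law at each positive time is an explicit ball. The nonempty closed viable subsets of the energy space are the whole space and the centred balls whose radius is at least an explicit threshold. The proof rests on a geometric fact: advection combined with the Leray projection has dense orbits on every energy sphere.
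\end{abstract}

\section{Introduction}

\subsection{State of the art}

A closed set is viable for a stochastic equation if, from each of its points, some solution never leaves it. Positivity, maximum principles and pathwise energy bounds are all statements of this kind. Aubin and Da Prato \cite{AD} introduced stochastic tangent sets in order to recognize viable sets. Criteria in terms of normal vectors were obtained by Da Prato and Frankowska \cite{DF} and, in Hilbert spaces, by Abi Jaber and Tappe \cite{AT}. Recently, Ciotir, Ionescu and Rotenstein \cite{CIR} proposed a tangent-set criterion for equations with linear noise in a Gelfand triple. Their fluid example is a two-dimensional Navier--Stokes equation with a cut-off convection term and a noise operator that is bounded on the energy space. Such criteria test a given set. They leave open the question of which constraints a stochastic fluid actually preserves.

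The same question can be asked about the support of the law. By the theorem of Stroock and Varadhan \cite{SV}, the support of a smooth diffusion is the closure of the trajectories of a control system. For noise coefficients defined on the energy space, this was extended to two-dimensional hydrodynamics by Chueshov and Millet \cite{CM} and to locally monotone equations by Kumar, Kinra and Mohan \cite{KKM}. For smooth transport noise, a description of this type follows on $\T^2$ from the rough path stability proved by Hofmanov\'a, Leahy and Nilssen \cite{HLN}. A scalar version is given by Gess, Gvalani and Martini \cite{GGM}.

To compute a support, one must also solve the control problem. For additive noise this was done by Flandoli \cite{F}, who proved irreducibility in dimension three under non-degenerate forcing, and by Agrachev and Sarychev \cite{AS} and Shirikyan \cite{Sh} for finitely many forced modes. Transport noise leads to a different problem. The control is bilinear, it acts through unbounded operators, and it does no work on the fluid. To our knowledge, neither the support nor the family of viable sets has been determined in this case, even in dimension two.

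\subsection{Personal contributions}

We determine both, for the equation without cut-off and in every dimension $d\ge2$. The noise must be non-degenerate, except on $\T^2$, where four Brownian motions are enough. Its intensity may be arbitrarily small. Rotationally symmetric planar domains are excluded. Under these assumptions, the energy inequality is the only obstruction to following a continuous path (Theorem \ref{paths}), and the only proper nonempty closed viable sets are energy balls (Theorem \ref{viab}). The statements hold for every Leray--Hopf martingale solution, so they do not depend on uniqueness or regularity in dimension three.

The pressure is responsible for this. Advection alone preserves the distribution function of the advected field. We show that, together with the Leray projection, it preserves no closed sets other than unions of energy spheres (Theorem \ref{geo}). The operators $T_\sigma=\Pi(\sigma\cdot\nabla)$ form the Levi-Civita connection of Arnold's metric on volume-preserving diffeomorphisms \cite{Ar}. For fields with disjoint supports, their commutators are smoothing operators built from the kernel of $\Pi$. From these we obtain commutators of two viscosity operators located in different places, and the latter force every normal to an invariant set to be radial.

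Several ingredients are borrowed. The use of exterior normals and Lie brackets goes back to Bony \cite{B}; see \cite{CLR} for proximal normals and invariance in Hilbert spaces. The convergence of squares of oscillating transport operators to a viscosity is the mechanism behind the scaling limits of Galeati \cite{G} and of Flandoli and Luo \cite{FL}. The use of Girsanov's theorem comes from \cite{SV}. On $\T^2$ we isolate transitions by their spectral gaps, as in bilinear quantum control \cite{CMSB}. No result of \cite{CIR} and no general support theorem is used.

Section \ref{frame} contains the setting and some examples. The results are stated in Section \ref{main} and proved in Section \ref{proofs}. The computation for four modes is given in the Appendix.

\section{Framework and spaces setup}\label{frame}

Let $d\ge2$. Let $D$ be either a bounded connected open subset of $\R^d$, with no condition on its boundary, or the torus $\T^d=\R^d/(2\pi\mathbb Z)^d$. Let $\cV$ be the space of smooth, compactly supported, divergence-free vector fields on $D$, with zero mean in the case of the torus. Its closures in $L^2$ and in $H^1$ are denoted by $H$ and $V$. They form a Gelfand triple $V\subset H\subset V^*$ with compact embeddings. We write $\ip\cdot\cdot$ and $|\cdot|$ for the scalar product and norm of $L^2$, and we set
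\[
\|v\|=|\nabla v|,\qquad \lambda_1=\min\{\|v\|^2:v\in V,\ |v|=1\}>0 .
\]
The Leray projection $\Pi$ is the orthogonal projection of $L^2$ onto $H$. For a bounded divergence-free field $\sigma$, the operator
\[
T_\sigma v=\Pi(\sigma\cdot\nabla v)
\]
is skew-symmetric on $V$.

Fix $\nu>0$, $f\in H$ and a finite or countable family $(\sigma_k)\subset H$. Put $T_k=T_{\sigma_k}$. We study
\begin{equation}\label{NS}
du=\big[\nu\Pi\Delta u-\Pi(u\cdot\nabla u)+f\big]dt+\sum_kT_ku\circ dW^k,\qquad u_0=x\in H .
\end{equation}

\noindent\textbf{Hypotheses.}
\begin{itemize}
\item[$(H_1)$] (\emph{Bounded covariance}) The function $z\mapsto\sum_k|\sigma_k(z)|_{\R^d}^2$ belongs to $L^\infty(D)$.
\item[$(H_2)$] (\emph{Non-degeneracy}) One of the following holds.
\begin{itemize}
\item[(a)] $D\ne\T^2$, and the span of $(\sigma_k)$ is dense in $H$. If $d=2$, we also require that $D$ is not invariant, up to null sets, under all rotations about some point.
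\item[(b)] $D=\T^2$, and the closed span of $(\sigma_k)$ contains the four fields
\[
(0,\cos z_1),\quad(0,\sin z_1),\quad(\cos z_2,0),\quad(\sin z_2,0).
\]
\end{itemize}
\end{itemize}
We let $\Sigma=\cV$ in case (a), and we let $\Sigma$ be the set of these four fields in case (b).

The rate of change of the energy is
\[
\psi(v)=2\ip fv-2\nu\|v\|^2\le C-\nu\|v\|^2 .
\]
With the convention $\psi=-\infty$ on $H\setminus V$, this function is upper semicontinuous on $H$.

\begin{definition}\label{LH}
A \textbf{Leray--Hopf martingale solution} of \eqref{NS}, or briefly a \emph{solution}, consists of a filtered probability space, independent $(\mathcal F_t)$-Brownian motions $W^k$, and an adapted process $u$ with the following properties. Its paths are weakly continuous in $H$ and belong to $L^2_{\rm loc}([0,\infty);V)$. For every $\varphi\in\cV$,
\begin{equation}\label{weak}
\begin{split}
\ip{u_t}\varphi=\ip x\varphi&+\int_0^t\Big[\nu\ip u{\Delta\varphi}+\ip u{u\cdot\nabla\varphi}+\ip f\varphi-\frac12\sum_k\ip{T_ku}{T_k\varphi}\Big]dr\\
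&-\sum_k\int_0^t\ip u{\sigma_k\cdot\nabla\varphi}\,dW^k .
\end{split}
\end{equation}
Finally, for $s=0$ and for almost every $s>0$, we have almost surely
\begin{equation}\label{energy}
|u_t|^2-|u_s|^2\le\int_s^t\psi(u_r)\,dr\quad\text{for all }t\ge s .
\end{equation}
Such times $s$ are called \emph{regular}.
\end{definition}

\begin{remark}\label{exist}
Under $(H_1)$, a solution exists for every $x\in H$ by the usual compactness method \cite{FG,MR}. The Galerkin systems, written in Stratonovich form, satisfy \eqref{energy} with equality. They are therefore bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$ by a deterministic constant. Their laws are tight in the space of weakly continuous paths and in $L^2(0,T;H)$, and \eqref{weak} and \eqref{energy} pass to the limit. We need existence only to say that the sets listed in Theorem \ref{viab} are viable.
\end{remark}

\subsection{Some motivating examples}

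\begin{example}[\textbf{No-slip flows}]
Let $D$ be any bounded domain of $\R^3$, or a bounded Lipschitz domain of $\R^2$ other than a disc or a concentric annulus. Take $\sigma_k=\theta_k\varphi_k$, where $(\varphi_k)\subset\cV$ spans a dense subspace of $H$, $\theta_k\neq0$, and $\sum_k\theta_k^2\|\varphi_k\|_{L^\infty}^2<\infty$. Then $(H_1)$ and $(H_2)$ hold.
\end{example}

\begin{example}[\textbf{Kraichnan noise}]
On $\T^d$, multiply the real divergence-free Fourier modes by nonzero square-summable amplitudes. The hypotheses hold, however slowly these amplitudes decay.
\end{example}

\begin{example}[\textbf{Four modes}]
On $\T^2$, the hypotheses hold when the noise consists only of nonzero multiples of the four fields in $(H_2)$(b).
\end{example}

\section{Main viability results}\label{main}

\begin{theorem}\label{paths}
Assume $(H_1)$ and $(H_2)$. Let $u$ be any solution starting from $x\in H$, and let $w\in C([0,T];H)$ satisfy $w_0=x$. The following conditions are equivalent.
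\begin{itemize}
\item[i)] For every $\varepsilon>0$, \ $\PP\big(\sup_{t\le T}|u_t-w_t|<\varepsilon\big)>0$.
\item[ii)] $w\in L^2(0,T;V)$ and, for all $0\le s\le t\le T$,
\[
|w_t|^2+2\nu\int_s^t\|w_r\|^2dr\le|w_s|^2+2\int_s^t\ip f{w_r}\,dr .
\]
\end{itemize}
\end{theorem}

When $d=2$, solutions have continuous paths in $H$, so ii) describes the support of the law in $C([0,T];H)$. Neither the convection term nor the covariance of the noise appears in this description.

\begin{definition}
A closed set $K\subset H$ is \textbf{viable} if for every $x\in K$ there is a solution starting from $x$ such that $\PP(u_t\in K)=1$ for all $t\ge0$.
\end{definition}

For $\rho\ge0$ and $\zeta\in V$ with $|\zeta|=1$, put
\[
\gamma(\rho,\zeta)=\ip f\zeta-\nu\rho\|\zeta\|^2,\qquad\Gamma(\rho)=\sup_\zeta\gamma(\rho,\zeta).
\]
The function $\Gamma$ is convex, continuous and strictly decreasing on $[0,\infty)$, and $\Gamma(0)=|f|$. Its only zero is
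\[
R_*=\sup_{v\in V\setminus\{0\}}\frac{|v|\,\ip fv}{\nu\|v\|^2}.
\]
Let $R_x$ be the unique solution of $R'=\Gamma(R)$, $R(0)=|x|$. It converges monotonically to $R_*$. If $f=0$, then $R_*=0$ and $R_x(t)=e^{-\nu\lambda_1t}|x|$.

\begin{theorem}\label{viab}
Assume $(H_1)$ and $(H_2)$.
\begin{itemize}
\item[(I)] For every solution starting from $x$ and every $t>0$, the support of the law of $u_t$ in $H$ is the ball $\{|y|\le R_x(t)\}$.
\item[(II)] A nonempty closed set $K\subset H$ is viable if and only if $K=H$ or $K=\{|y|\le\rho\}$ for some $\rho\ge R_*$. In that case, every solution starting in $K$ stays in $K$.
\end{itemize}
\end{theorem}

In particular, unless $x=f=0$, there is no deterministic almost sure bound on $\|u_t\|_{L^p}$ for any $p>2$ and $t>0$.

Both theorems depend on a deterministic result. Let $K\subset H$ be closed, let $O\subset H$ be open, and let $X$ be skew-adjoint. We say that $X$ \emph{preserves $K$ in $O$} if $e^{tX}y\in K$ whenever $y\in K$, $t\in\R$, and $e^{rX}y\in O$ for all $r$ between $0$ and $t$. For $\sigma\in\cV$, we identify $T_\sigma$ with its closure, which is skew-adjoint by Lemma \ref{basic}.

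\begin{theorem}\label{geo}
Let $D$ and $\Sigma$ be as in $(H_2)$. If $T_\sigma$ preserves $K$ in $O$ for every $\sigma\in\Sigma$, then so does every bounded skew-symmetric operator on $H$. In particular, each orbit of the group generated by $\{e^{tT_\sigma}:t\in\R,\ \sigma\in\Sigma\}$ is dense in a sphere centred at $0$.
\end{theorem}

\begin{remark}
Theorem \ref{geo} is false on a disc. The rigid rotation $r$ about its centre belongs to $H$, and $T_\sigma r=\Pi\sigma^\perp=0$ because $\sigma^\perp$ is a gradient. Thus the noise conserves angular momentum. We make no claim about the support in rotationally symmetric planar domains.
\end{remark}

\section{Proofs of the main results}\label{proofs}

We begin with three lemmas needed for Theorem \ref{geo}. Let $\cD=H\cap C^\infty(D)$, with its natural Fr\'echet topology. By a \emph{local operator} we mean a linear differential operator with smooth compactly supported coefficients. An operator on $H$ is called \emph{smoothing} if it has the form $\Pi I$, where $I$ is an integral operator with kernel in $C_c^\infty(D\times D)$. Products of unbounded operators are first computed on $\cD$, and then extended by continuity when they are bounded. We write $G$ for the fundamental solution of the Laplacian in $\R^d$.

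\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] The kernel $q(z,z')$ of $Q=I-\Pi$ is smooth for $z\ne z'$, and there its columns are curl-free and divergence-free in $z$. If $B\subset D$ is a small ball, then $q(z,z')-\nabla^2G(z-z')$ is smooth on $B\times B$.
\item[(ii)] If $L,L'$ are local operators with disjoint supports, then $\Pi L\Pi L'$ is smoothing. For any local operator $L$, the product of $\Pi L$ with a smoothing operator, in either order, is smoothing.
\item[(iii)] For $\sigma\in\cV$, the operator $T_\sigma$ is essentially skew-adjoint on $\cV$. It acts continuously on $\cD$, and its group is strongly continuous on $\cD$. The last two properties also hold for skew-symmetric smoothing operators.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $v\in L^2$, the field $Qv$ is orthogonal to $\cV$, hence curl-free, and $\dv Qv=\dv v$. Thus $\Delta Qv=\nabla\dv v$. The projection $Q_0=\nabla^2G\,*$ of $L^2(\R^d)$ has the same properties. If $B,B'$ are disjoint balls, the operators $1_BQ1_{B'}$ and $1_B(Q-Q_0)1_B$, as well as their adjoints, therefore take values in harmonic fields. Their distribution kernels are harmonic in each variable, so they are smooth. Interior regularity also shows that $\Pi$ maps compactly supported $H^m$ fields continuously into $H^m_{\rm loc}(D)$.

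(ii) We have $\Pi L\Pi L'=-\Pi LQL'$, and $LQL'$ has a kernel in $C_c^\infty(D\times D)$ by (i). Multiplying a smoothing operator by $\Pi L$ amounts to applying $L\Pi$ or $L^*\Pi$ to one variable of its kernel. These operations preserve $C_c^\infty(D\times D)$.

(iii) On $\cD$ we have
\[
T_\sigma v=(\sigma\cdot\nabla v-v\cdot\nabla\sigma)+\Pi(v\cdot\nabla\sigma).
\]
The first term generates the pull-back by the volume-preserving flow of $\sigma$. This group preserves $\cV$, which is therefore a core. It is strongly continuous on $H$ and on each space $H\cap H^m(D')$, where $D'$ is open and relatively compact in $D$ and contains $\operatorname{supp}\sigma$. The second term is bounded on all these spaces. Hence the closure of $T_\sigma|_\cV$ generates a group on $H$ which is strongly continuous on each of them. Being a skew-symmetric generator of a group, it is skew-adjoint.

A smoothing operator $X$ maps $H$ continuously into $\cD$, and $e^{tX}y=y+X\int_0^te^{rX}y\,dr$. This gives the last assertion.
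\end{proof}

For $y\in H$ and a local operator $L'$, the kernel $-q$ defines $\Pi L'y$ as a smooth field outside the support of $L'$. With this reading, $(\Pi L\Pi L')y=\Pi L(\Pi L'y)$ for every $y\in H$ when the supports are disjoint.

\begin{lemma}\label{osc}
Let $\chi\in C_c^\infty(B)$, where $B\subset D$ is a small ball. Let $a,\xi\in\R^d$ be orthogonal, with $\xi$ of unit length, and put $P=I-\xi\otimes\xi$. Define
\[
\sigma^\lambda=\frac{\sqrt2}\lambda\,(a\,\partial_\xi-\xi\,\partial_a)\big(\chi\sin(\lambda\xi\cdot z)\big)\in\cV,\qquad Mv=\Pi\,\partial_a(\chi^2P\,\partial_av).
\]
If $v$ is smooth near $\operatorname{supp}\chi$, then $T_{\sigma^\lambda}^2v\to Mv$ weakly in $H$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
We have $\sigma^\lambda=\sqrt2\chi a\cos(\lambda\xi\cdot z)+\lambda^{-1}b\sin(\lambda\xi\cdot z)$ for a fixed $b\in C_c^\infty(B)$. Thus
\[
\sigma^\lambda\cdot\nabla v=\operatorname{Re}(e^{i\lambda\xi\cdot z}g_\lambda),\qquad g_\lambda\to g=\sqrt2\chi\,\partial_av\quad\text{in }C_c^\infty .
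\]
The symbol of $I-Q_0$, translated by $\lambda\xi$, is bounded and converges pointwise to $P$. The smooth kernel of $Q-Q_0$ gives a contribution which decays faster than any power of $\lambda$. Consequently, near $\operatorname{supp}\chi$,
\[
T_{\sigma^\lambda}v=\operatorname{Re}(e^{i\lambda\xi\cdot z}k_\lambda),\qquad k_\lambda\to Pg\quad\text{in }C^1 .
\]
Since $\lambda\,\sigma^\lambda\cdot\xi$ is bounded, the field $\sigma^\lambda\cdot\nabla T_{\sigma^\lambda}v$ is bounded in $L^2$. It equals $\sum_j\partial_j(\sigma_j^\lambda T_{\sigma^\lambda}v)$, and $\sigma_j^\lambda T_{\sigma^\lambda}v$ converges weakly to $a_j\chi^2P\partial_av$. This identifies its weak limit.
\end{proof}

Fix a closed set $K$ and an open set $O$ in $H$. We call $(y,p)$ a \emph{normal pair} if $y\in K\cap O$ is a nearest point of $K$ to $y+p$. Let $\g$ be the set of bounded skew-symmetric operators $X$ such that $\ip{Xy}p=0$ for every normal pair. It is a linear space, closed in the weak operator topology.

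\begin{lemma}\label{bony}
\begin{itemize}
\item[(i)] Every $X\in\g$ preserves $K$ in $O$.
\item[(ii)] Let $X,Y$ be skew-adjoint operators that preserve $K$ in $O$. Suppose either that both are bounded, or that both act continuously on $\cD$, generate strongly continuous groups on $\cD$, and have a commutator that is bounded on $H$. Then $[X,Y]\in\g$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $y_0\in K\cap O$, and let $v$ be close to $y_0$. If $v$ has a nearest point $y\in K$, then $(y,v-y)$ is a normal pair, and $\ip{Xv}{v-y}=\ip{Xy}{v-y}=0$. Hence
\[
\operatorname{dist}^2(e^{hX}v,K)\le|e^{hX}v-y|^2\le\operatorname{dist}^2(v,K)+Ch^2,\qquad|h|\le1 .
\]
The points that have a nearest point in a nonempty closed subset of a Hilbert space are dense \cite{St}. The resulting inequality between distances therefore holds for all $v$ near $y_0$. Iterating it and letting $h\to0$, we see that $e^{tX}y_0\in K$ for small $|t|$. As $K$ is closed, this continues as long as the orbit stays in $O$.

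(ii) We have
\[
Ye^{-hX}-e^{-hX}Y=\int_0^he^{-(h-r)X}[X,Y]e^{-rX}dr
\]
on $H$ in the bounded case, and on $\cD$ otherwise. Differentiating $t\mapsto e^{hX}e^{tY}e^{-hX}e^{-tY}y$ then gives
\[
e^{hX}e^{hY}e^{-hX}e^{-hY}y-y=\int_0^h\!\!\int_0^he^{hX}e^{tY}e^{-(h-r)X}[X,Y]e^{-rX}e^{-tY}y\,dr\,dt .
\]
By density this holds for all $y\in H$, and the right-hand side is $h^2[X,Y]y+o(h^2)$. If $(y,p)$ is a normal pair, then $e^{hX}e^{hY}e^{-hX}e^{-hY}y\in K$ for small $h$. Thus $\ip{[X,Y]y}p\le0$. Exchanging $X$ and $Y$ gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geo}]
We treat case (a) here and case (b) in the Appendix. We shall prove that, in every normal pair $(y,p)$, the vectors $y$ and $p$ are linearly dependent. Then $\g$ contains every bounded skew-symmetric operator, and Lemma \ref{bony}(i) applies. The last assertion of the theorem follows by taking $O=H$ and letting $K$ be the closure of an orbit.

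\step{Step I: commutators of viscosities.}
Let $B,B'\subset D$ be small balls with disjoint closures. Let $\sigma^\lambda$ and $M$ be given by Lemma \ref{osc} in $B$, and let $\tau\in\cV$ be supported in $B'$. Write $T=T_{\sigma^\lambda}$. By Lemmas \ref{basic} and \ref{bony}, the space $\g$ contains the smoothing operator $[T,T_\tau]$, and then also
\[
[T,[T,T_\tau]]=T^2T_\tau+T_\tau T^2-2\,TT_\tau T .
\]
Let $\lambda\to\infty$, and let $v_1,v_2\in H$. The field $T_\tau v_1$ is smooth in $B$, so $T^2T_\tau\to MT_\tau$ in the weak operator topology by Lemma \ref{osc}. The operator $M$ is symmetric on $\cD$, so taking adjoints gives $T_\tau T^2\to T_\tau M$. For the last term,
\[
\ip{TT_\tau Tv_1}{v_2}=-\int_{B'}(\tau\cdot\nabla Tv_1)\cdot Tv_2,\qquad
Tv_i(z')=\int_B\big(\sigma^\lambda(z)\cdot\nabla_z\big)q(z',z)\,v_i(z)\,dz .
\]
On $\operatorname{supp}\tau$, the fields $Tv_i$ and their gradients are uniformly bounded, and they tend to zero pointwise by the Riemann--Lebesgue lemma. Hence $TT_\tau T\to0$, and $MT_\tau+T_\tau M\in\g$.

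This operator is smoothing. Its commutator with $T_\tau$, which equals $T_\tau^2M-MT_\tau^2$, therefore belongs to $\g$. Now let $\tau$ oscillate as in Lemma \ref{osc}, with data $\chi',a',\xi',P'$ in $B'$ and limit operator $M'$. We obtain
\begin{equation}\label{MM}
M'M-MM'\in\g .
\end{equation}

\step{Step II: a factorization.}
Fix a normal pair $(y,p)$ and put
\[
\Lambda(z,z')=p(z)\otimes y(z')-y(z)\otimes p(z').
\]
A prime on a derivative refers to the variable $z'$. In the sense of distributions,
\[
\ip{MM'y}p=-\iint\chi(z)^2\chi'(z')^2\,\big(P\partial_ap(z)\big)\cdot\partial_a\partial'_{a'}q(z,z')\big(P'\partial'_{a'}y(z')\big)\,dz\,dz' .
\]
By \eqref{MM}, this expression is symmetric in $y$ and $p$. Squares of test functions span all test functions. Hence
\begin{equation}\label{ident}
\big(P\,\partial_a\partial'_{a'}q\,P'\big):\partial_a\partial'_{a'}\Lambda=0\qquad\text{on }\{z\ne z'\}.
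\end{equation}

For a matrix kernel $k$ and matrices $e=b\otimes a$, $e'=b'\otimes a'$, set $k[e,e']=b\cdot(\partial_a\partial'_{a'}k)\,b'$, and extend this complex-bilinearly. We claim that
\begin{equation}\label{factor}
q[e,e']\,\Lambda[e,e']=0\quad\text{on }\{z\neq z'\},\qquad e,e'\in\mathcal C,
\end{equation}
where
\[
\mathcal C=\begin{cases}\{a\otimes a:a\in\mathbb C^2\},&d=2,\\
\{\xi\otimes J\xi:\ \xi\in\mathbb C^d,\ \xi\cdot\xi=0,\ J\in\mathbb C^{d\times d}\text{ antisymmetric}\},&d\ge3.\end{cases}
\]
If $d=2$, then $P$ is a multiple of $a\otimes a$, so \eqref{ident} gives \eqref{factor} for real $a,a'$, and then for complex ones. If $d\ge3$, homogeneity allows us to take $P=(\xi\cdot\xi)I-\xi\otimes\xi$ and $a=J\xi$ in \eqref{ident}, for all real $\xi$ and real antisymmetric $J$. The same applies to the primed data. The resulting identity is polynomial in these parameters, so it holds for complex values. Choosing $\xi\cdot\xi=\xi'\cdot\xi'=0$ gives \eqref{factor}.

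In both cases $\mathcal C$ is a polynomial image of an irreducible variety, since the cone $\{\xi\cdot\xi=0\}$ is irreducible for $d\ge3$. For $d=2$, the span of $\mathcal C$ consists of the symmetric matrices. For $d\ge3$, it consists of the traceless matrices. Indeed, if a matrix annihilates $\mathcal C$, then every nonzero vector of the cone is an eigenvector of its transpose. The cone is irreducible and spans $\mathbb C^d$, so the matrix is scalar.

Let $\mathsf E$ be the symmetric gradient if $d=2$, and the full gradient if $d\ge3$. Suppose that $q[\cdot,\cdot]$ does not vanish identically on $\mathcal C\times\mathcal C$ at some point $(z,z')$ off the diagonal. By irreducibility, the tensors $e\otimes e'$ with $e,e'\in\mathcal C$ and $q[e,e'](z,z')\ne0$ span $\operatorname{span}\mathcal C\otimes\operatorname{span}\mathcal C$. Choose a basis among them and divide \eqref{factor} by the corresponding smooth factors. Since $y$ and $p$ are divergence-free, we get
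\begin{equation}\label{local}
\mathsf Ep\otimes\mathsf Ey-\mathsf Ey\otimes\mathsf Ep=0\qquad\text{near }(z,z').
\end{equation}

\step{Step III: normals are radial.}
We first note that $\mathsf E$ is injective on $H$. For $d\ge3$, its kernel consists of constants, while elements of $H$ have zero mean. For $d=2$, an element $r$ of the kernel is a rigid motion. Its extension by zero is divergence-free in $\R^2$, so $1_D$ is invariant under the flow of $r$. Boundedness of $D$ and $(H_2)$(a) then give $r=0$.

We may assume $y\ne0$. Choose $z'\in\operatorname{supp}\mathsf Ey$ and a nonzero real symmetric traceless matrix $e'$. Define the field $g$ by $g_m(z)=\sum_{i,j}e'_{ij}\partial'_jq_{mi}(z,z')$, so that $q[e,e'](z,z')=\nabla g(z):e$. By Lemma \ref{basic}, the field $g$ is curl-free and divergence-free, hence harmonic, on the connected set $D\setminus\{z'\}$. Near $z'$ it differs from $-\nabla(e':\nabla^2G)(z-z')$ by a smooth field, so it is not constant. The matrix $\nabla g$ is symmetric and traceless. Thus \eqref{local} holds for every $z$ outside the relatively closed set
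\[
Z=\{z'\}\cup\{\nabla g=0\}.
\]

The set $Z$ is covered by countably many submanifolds of codimension two. To see this, let $h$ be a nonconstant component of $g$. At a critical point of $h$, analyticity provides a multi-index $\beta$ such that $\nabla\partial^\beta h=0$ and $\nabla^2\partial^\beta h\ne0$. This Hessian is traceless, so its rank is at least two, and the implicit function theorem applies. Consequently $Z$ is a null set and $D\setminus Z$ is connected.

Choose matrix-valued test functions $\phi_n$, with supports shrinking to $z'$, such that
\[
(\alpha_n,\beta_n)=(\ip{\mathsf Ey}{\phi_n},\ip{\mathsf Ep}{\phi_n})
\]
is a unit vector. Along a subsequence it converges to a unit vector $(\alpha,\beta)$. Testing \eqref{local} against $\phi_n$ in the second variable and passing to the limit gives $\mathsf E(\alpha p-\beta y)=0$ on $D\setminus Z$. So $\alpha p-\beta y$ agrees almost everywhere in $D$ with a single rigid motion if $d=2$, or a single constant if $d\ge3$. By injectivity, $\alpha p-\beta y=0$.
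\end{proof}

We turn to the stochastic equation and fix a solution $u$. A \emph{$\delta$-start at $y\in H$} is a pair $(s,A)$ in which $s$ is a regular time, $A\in\mathcal F_s$, $\PP(A)>0$, and $|u_s-y|\le\delta$ on $A$. We write $\PP_A$ and $\EE_A$ for probability and expectation conditional on $A$. All constants and error terms below are uniform in $(s,A)$. By \eqref{energy},
\begin{equation}\label{apriori}
|u_r|^2+\nu\int_s^r\|u\|^2\le|u_s|^2+C(r-s),\qquad r\ge s .
\end{equation}
Hence, for $\delta,h\le1$, the drift in \eqref{weak} has total variation at most $C_\varphi\sqrt h$ on $[s,s+h]$ on the event $A$. The martingale has quadratic variation at most $C_\varphi h$ there.

\begin{lemma}\label{rotate}
Let $\sigma$ be a real multiple of an element of $\Sigma$, and let $y\in H$ and $\eta>0$. There is $\delta>0$ such that, for every $\delta$-start $(s,A)$ at $y$ and every $0<h<\delta$,
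\[
\PP_A\Big(\sup_{0\le r\le1}|u_{s+rh}-e^{rT_\sigma}y|<\eta\Big)>0 .
\]
\end{lemma}

\begin{proof}
Let $0<\kappa<1$. Approximate $y$ by a vector in the domain of $T_\sigma^2$, whose orbit is $C^1$ in the graph norm. Since $\cV$ is a core, there is a $C^1$ path $(\varphi_r)_{r\in[0,1]}$ in a finite-dimensional subspace of $\cV$ such that
\[
|\varphi_r-e^{rT_\sigma}y|+|\dot\varphi_r-T_\sigma\varphi_r|\le\kappa .
\]
By $(H_2)$, there is a finite sum $\tilde\sigma=\sum_kc_k\sigma_k$ with $\sup_r|(\tilde\sigma-\sigma)\cdot\nabla\varphi_r|\le\kappa$.

Girsanov's theorem gives a probability $\mathbb Q$, equivalent to $\PP_A$, under which each $W^k$ has drift $c_k/h$ on $[s,s+h]$. The pathwise bound \eqref{apriori} is unaffected. By \eqref{weak} and the product rule,
\[
\ip{u_{s+rh}}{\varphi_r}=\ip{u_s}{\varphi_0}+\int_0^r\ip{u_{s+\theta h}}{\dot\varphi_\theta-\tilde\sigma\cdot\nabla\varphi_\theta}\,d\theta+N_r,\qquad\EE_{\mathbb Q}\sup_r|N_r|\le C_\kappa\sqrt h .
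\]
Therefore $\ip{u_{s+rh}}{e^{rT_\sigma}y}\ge|y|^2-C(\kappa+\delta)-|N_r|$. Also $|u_{s+rh}|^2\le|y|^2+C\delta$ by \eqref{apriori}. It follows that
\[
|u_{s+rh}-e^{rT_\sigma}y|^2\le C(\kappa+\delta)+2|N_r| ,
\]
with $C$ independent of $\kappa$. Choose $\kappa$ small, and then $\delta$ small. The event in the statement has positive $\mathbb Q$-probability, hence positive $\PP_A$-probability.
\end{proof}

The next lemma shows that a solution close to a smooth state need not lose more energy than the energy balance at that state prescribes.

\begin{lemma}\label{short}
Let $\zeta\in\cV$ with $|\zeta|=1$, let $\rho\ge0$ and $\eta>0$, and put $v=\rho\zeta$. For all sufficiently small $h>0$ and every $h^2$-start $(s,A)$ at $v$, the event
\[
\sup_{s\le r\le s+h}|u_r-v|\le\eta,\qquad|u_{s+h}|\ge\rho+h\big(\gamma(\rho,\zeta)-\eta\big)
\]
has positive $\PP_A$-probability.
\end{lemma}

\begin{proof}
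Write $|u_r-v|^2=|u_r|^2-|v|^2-2\ip{u_r-v}v$. Then \eqref{apriori}, together with \eqref{weak} for $\varphi=v$, gives
\begin{equation}\label{near}
\EE_A\sup_{s\le r\le s+h}|u_r-v|^2\le C\sqrt h .
\end{equation}
For $\varphi\in\cV$, the functional $\ell_\varphi(y)=\sum_k\ip{T_ky}{T_k\varphi}$ belongs to $V^*$ by $(H_1)$. As $H$ is dense in $V^*$, for every $\kappa>0$ we have
\begin{equation}\label{ell}
|\ell_\varphi(y)|\le\kappa\|y\|+C_{\kappa,\varphi}|y|,\qquad y\in V .
\end{equation}
Put $I=\int_s^{s+h}\|u\|^2$ and $\Xi=|u_{s+h}|^2-|u_s|^2$. By \eqref{apriori}, $\Xi+\nu I\le Ch$.

Suppose first that $\rho=0$. Then $\sup_r|u_r|^2+I\le Ch$ on $A$, so the first inequality of the statement holds almost surely on $A$ for small $h$. By \eqref{weak} and \eqref{ell}, $\EE_A\ip{u_{s+h}}\zeta=h\ip f\zeta+o(h)$. The second inequality therefore holds with positive probability.

Now let $\rho>0$ and $0<\kappa<\nu$. Choose a finite-dimensional subspace of $\cV$ containing $v$, with orthonormal basis $(\varphi_i)$ and orthogonal projection $\pi$, such that $\sum_k|T_kv-\pi T_kv|^2\le\kappa$. By It\^o's formula, the drift of $|\pi u|^2$ is $\Theta(u)$, where
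\[
\Theta(y)=2\nu\ip y{\Delta\pi y}+2\ip y{y\cdot\nabla\pi y}+2\ip f{\pi y}+\sum_{i,k}\ip y{\sigma_k\cdot\nabla\varphi_i}^2-\sum_i\ip y{\varphi_i}\ell_{\varphi_i}(y).
\]
We have $\Theta(v)=\psi(v)-\sum_k|T_kv-\pi T_kv|^2\ge\psi(v)-\kappa$. All terms of $\Theta$ except the last are locally Lipschitz on $H$. Applying \eqref{ell} to the last one, we get, for $y\in V$ in a bounded subset of $H$,
\[
\Theta(y)\ge\psi(v)-2\kappa-\kappa\|y\|^2-C_\kappa|y-v| .
\]
On $A$ we have $|u_s|^2-|\pi u_s|^2\le h^4$. Hence, by \eqref{near},
\[
\EE_A\Xi\ge\EE_A\big(|\pi u_{s+h}|^2-|\pi u_s|^2\big)-h^4\ge h(\psi(v)-2\kappa)-\kappa\,\EE_AI-o(h).
\]
Insert $\nu\EE_AI\le Ch-\EE_A\Xi$, and let first $h\to0$ and then $\kappa\to0$. This yields $\liminf_{h\to0}\EE_A\Xi/h\ge\psi(v)$.

Since $\Xi/h\le C$, for each $\kappa>0$ the probability $\PP_A(\Xi/h>\psi(v)-\kappa)$ stays bounded away from zero as $h\to0$. By \eqref{near}, the probability of the first inequality in the statement tends to one. Finally $\psi(v)=2\rho\,\gamma(\rho,\zeta)$, and taking square roots completes the proof.
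\end{proof}

\begin{proof}[Proof of Theorem \ref{paths}]\leavevmode
\step{Step I: $i)\Rightarrow ii)$.}
The path $w$ is a uniform limit of sample paths which satisfy \eqref{energy} for all $s$ in a fixed countable dense set containing $0$. Lower semicontinuity of the dissipation gives ii) for these $s$. Continuity of $w$ gives it for all $s$.

\step{Step II: the set of accessible radii.}
From now on we assume ii) and fix $\varepsilon>0$. Extend $w$ by $w_s=w_T$ for $s>T$, and put
\[
O_s=\{y\in H:|y-w_s|<\varepsilon\},\qquad\Omega_s=\Big\{\sup_{r\le s}|u_r-w_r|<\varepsilon\Big\}.
\]
Weak continuity of $u$ implies $\Omega_s\in\mathcal F_s$. We must prove that $\PP(\Omega_T)>0$.

Let $\cS$ be the set of pairs $(s,y)$ with the following property: for every $\delta>0$, there is a $\delta$-start $(s',A)$ at $y$ with $|s'-s|<\delta$ and $A\subset\Omega_{s'}$. This set is closed and contains $(0,x)$. Write $\cS_s$ for its section at time $s$.

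Apply Lemma \ref{rotate}, choosing $h$ so that $s'+h$ is regular. It shows that $T_\sigma$ preserves $\cS_s$ in $O_s$ for each $\sigma\in\Sigma$. By Theorem \ref{geo}, so does the generator of every plane rotation. Any two points of a spherical cap $\{|y|=\rho\}\cap O_s$ are joined within the cap by at most two arcs of such rotations. Thus, if we define
\[
\cR=\{(s,|y|):y\in\cS_s\cap O_s\},
\]
then
\begin{equation}\label{cap}
(s,\rho)\in\cR\quad\Longrightarrow\quad\{|y|=\rho\}\cap O_s\subset\cS_s .
\end{equation}
The set $\cR$ is relatively closed in the strip $\{(s,\rho):\rho\ge0,\ |\rho-|w_s||<\varepsilon\}$. Indeed, suppose that $(s_n,\rho_n)\in\cR$ converges to a point $(s,\rho)$ of the strip. Choose a unit vector $e$ with $\rho e\in O_s$. By \eqref{cap}, $\rho_ne\in\cS_{s_n}$ for large $n$, so $\rho e\in\cS_s$.

\step{Step III: moving forward in time.}
Let $(s,\rho)\in\cR$. Let $\zeta\in\cV$ satisfy $|\zeta|=1$ and $v=\rho\zeta\in O_s$, and let $0<2\eta<\varepsilon-|v-w_s|$. We claim that, for every small $h>0$, there is $\rho'$ such that
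\begin{equation}\label{move}
\begin{gathered}
(s+h,\rho')\in\cR,\qquad|\rho'-\rho|\le\eta,\qquad\rho'\ge\rho+h\big(\gamma(\rho,\zeta)-\eta\big),\\
\rho'^2\le(\rho+h^2)^2+h\sup_{|y-v|\le\eta}\psi(y).
\end{gathered}
\end{equation}
By \eqref{cap}, there are $(h^2/4)$-starts $(s_n,A_n)$ at $v$ with $s_n\to s$ and $A_n\subset\Omega_{s_n}$. Choose $h_n\to h$ so that $s_n+h_n$ is regular. Let $A_n'\subset A_n$ be the event of Lemma \ref{short} for the duration $h_n$. For large $n$, it has positive probability and is contained in $\Omega_{s_n+h_n}$.

Take $y_n$ in the support of the law of $u_{s_n+h_n}$ conditional on $A'_n$. Then $(s_n+h_n,|y_n|)\in\cR$. By Lemma \ref{short} and \eqref{energy}, the number $|y_n|$ satisfies the three inequalities in \eqref{move}, with $h_n$ in place of $h$. Any limit point $\rho'$ of $(|y_n|)$ proves the claim.

\step{Step IV: removing excess energy.}
We show that
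\begin{equation}\label{down}
(s,\rho)\in\cR,\quad\rho>|w_s|\quad\Longrightarrow\quad(s,|w_s|)\in\cR .
\end{equation}
For large $L$, the compact triangle
\[
\{(s',\rho'):s'\ge s,\ |w_s|\le\rho'\le\rho-L(s'-s)\}
\]
lies in the strip. Among its points in $\cR$, choose one, $(s_1,\rho_1)$, for which $\rho_1$ is minimal.

Suppose that $\rho_1>|w_s|$. The cap $\{|y|=\rho_1\}\cap O_{s_1}$ is not relatively compact, and its elements in $\cV$ are dense in it. It therefore contains elements of $\cV$ with arbitrarily large $V$-norm. Choose one, $v$, such that $\psi(v)<-2\rho_1L-2$. For small $\eta$, we have $\eta<\rho_1-|w_s|$, and $\psi\le-2\rho_1L-1$ on the closed $\eta$-ball around $v$. For small $h$, \eqref{move} then gives a point $(s_1+h,\rho')\in\cR$ with $|w_s|<\rho'\le\rho_1-Lh$. This contradicts minimality. Hence $\rho_1=|w_s|$, and letting $L\to\infty$ proves \eqref{down}.

\step{Step V: $ii)\Rightarrow i)$.}
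Put
\[
m(s)=\max\{\rho\le|w_s|:(s,\rho)\in\cR\},\qquad\vartheta(s)=|w_s|-m(s),
\]
with $\vartheta(s)=+\infty$ if the set is empty. Then $\vartheta\ge0$ and $\vartheta(0)=0$. By Step II, the set $\{\vartheta\le c\}$ is closed for each $c<\varepsilon$.

Suppose that $\vartheta(s)$ is finite, and that $\zeta\in V$ satisfies $|\zeta|=1$ and $m(s)\zeta\in O_s$. By \eqref{move}, \eqref{down} and the density of $\cV$ in $V$,
\begin{equation}\label{dini}
m(s+h)\ge\min\big\{m(s)+h\,\gamma(m(s),\zeta)-o(h),\ |w_{s+h}|\big\},\qquad h\downarrow0 .
\end{equation}
Such a $\zeta$ always exists. In particular, $\limsup_{h\downarrow0}\vartheta(s+h)\le\vartheta(s)$.

We claim that, if $\vartheta\le\varepsilon/2$ on $[0,s_1]\subset[0,T]$, then $\vartheta(s_1)=0$. Suppose instead that $\vartheta(s_1)=2c>0$. Let $s_0<s_1$ be the last time at which $\vartheta\le c$. By \eqref{dini}, $\vartheta(s_0)=c$. Thus $|w|\ge\vartheta\ge c$ on $[s_0,s_1]$.

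Let $\pi_n$ be the projection onto the first $n$ eigenfunctions of the Stokes operator, and put $\zeta_n(s)=\pi_nw_s/|\pi_nw_s|$. For large $n$, this is a continuous $V$-valued path on $[s_0,s_1]$, and $m(s)\zeta_n(s)\in O_s$ there. By \eqref{dini}, at every $s\in[s_0,s_1)$ the lower right Dini derivative of $m$ is at least
\[
\gamma(m(s),\zeta_n(s))\ge\gamma(|w_s|,\zeta_n(s)).
\]
The right-hand side is continuous in $s$ and $m$ is upper semicontinuous, so this inequality can be integrated. Since $\pi_nw\to w$ in $C([0,T];H)\cap L^2(0,T;V)$, we obtain
\[
m(s_1)-m(s_0)\ge\lim_{n\to\infty}\int_{s_0}^{s_1}\gamma(|w_s|,\zeta_n(s))\,ds=\int_{s_0}^{s_1}\frac{\psi(w_s)}{2|w_s|}\,ds\ge|w_{s_1}|-|w_{s_0}| .
\]
The last inequality follows from ii) and the chain rule for continuous functions of bounded variation. It gives $\vartheta(s_1)\le\vartheta(s_0)$, a contradiction. The claim is proved.

The set of $t\le T$ such that $\vartheta=0$ on $[0,t]$ is a closed interval. By \eqref{dini} and the claim, its right endpoint must be $T$. Thus $(T,|w_T|)\in\cR$. One more application of Step III gives a point of $\cS$ at a time greater than $T$. Hence $\PP(\Omega_T)>0$.
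\end{proof}

\begin{proof}[Proof of Theorem \ref{viab}]
(I) Almost every sample path satisfies \eqref{energy} for $s=0$ and for almost every $s$. Along such a path, $|u|^2$ is bounded above by, and almost everywhere equal to, a function $e$ of locally bounded variation with
\[
e(0)=|x|^2,\qquad de\le\psi(u)\,dt\le2\sqrt e\,\Gamma(\sqrt e)\,dt .
\]
The function $e$ has no upward jumps. Since $\Gamma$ is decreasing, $\sqrt e-R_x$ is nonincreasing on every interval on which it is positive. Therefore $|u_t|\le R_x(t)$ for all $t$.

For the converse we may assume $R_x(t)>0$. Let $y\in V$ with $0<|y|<R_x(t)$. Such points are dense in the ball. By Theorem \ref{paths}, it suffices to join $x$ to $y$ in time $t$ by a path satisfying ii).

On a short interval $[0,\tau]$, let $w$ solve the Stokes equation with force $f$ and initial value $x$. It satisfies the energy equality, $w_\tau\in V$, and $|w_\tau|-R_x(\tau)\to0$ as $\tau\to0$. On $[\tau,t]$, put $w=\rho\zeta$. Here $\zeta$ is a continuous $V$-valued path with $|\zeta|=1$ and $|w_\tau|\zeta(\tau)=w_\tau$, and
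\[
\rho'=\ip f\zeta-\nu\|\zeta\|^2\rho-\kappa\rho,\qquad\rho(\tau)=|w_\tau|,
\]
for a constant $\kappa\ge0$. Then $\frac d{ds}|w|^2=\psi(w)-2\kappa\rho^2$, so ii) holds.

Given $\eta>0$, continuity of $\Gamma$ provides a step function $\zeta$ with $\gamma(R_x(s),\zeta(s))\ge\Gamma(R_x(s))-\eta$. For this choice and $\kappa=0$,
\[
(R_x-\rho)'\le\eta-\nu\|\zeta\|^2(R_x-\rho).
\]
Hence $\rho(t)>|y|$ if $\tau$ and $\eta$ are small. Now make $\zeta$ continuous, with the required initial value and with $\zeta(t)=y/|y|$, by inserting fixed arcs that are traversed in very short times. The inequality $\rho(t)>|y|$ persists. Since $\rho(t)\to0$ as $\kappa\to\infty$, some value of $\kappa$ gives $w_t=y$.

(II) Let $K$ be viable and let $x\in K$. By (I), $K$ contains the centred ball of radius $R_x(t)$ for every $t>0$. Letting $t\to0$ and $t\to\infty$, we see that it contains the centred ball of radius $\max\{|x|,R_*\}$. As $K$ is closed, it has the stated form.

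Conversely, if $\rho\ge R_*$ and $|x|\le\rho$, then $R_x\le\rho$. By the pathwise bound proved in (I), every solution starting from $x$ stays in the ball of radius $\rho$. Solutions exist by Remark \ref{exist}.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{geo} in case (b)]
We keep the notation $\g$ of Lemma \ref{bony}. Its complexification $\g_{\mathbb C}$ is a weakly closed Lie algebra of bounded operators, and it is stable under adjoints. The complexification of $H$ has the orthonormal basis
\[
e_l=\frac{i\,l^\perp}{2\pi|l|}\,e^{il\cdot z},\qquad l=(a,b)\in\mathbb Z^2\setminus\{0\},\qquad\overline{e_l}=e_{-l}.
\]
The complex span of the four operators $T_\sigma$, $\sigma\in\Sigma$, contains the operators
\[
S_k=-i\Pi e^{ik\cdot z}\partial_2\quad(k=\pm(1,0)),\qquad S_k=-i\Pi e^{ik\cdot z}\partial_1\quad(k=\pm(0,1)).
\]
For $k=\pm(1,0)$,
\begin{equation}\label{shift}
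S_ke_l=b\,\frac{l\cdot(l+k)}{|l|\,|l+k|}\,e_{l+k},
\end{equation}
which is read as zero if $b=0$. For $k=\pm(0,1)$, the factor $b$ is replaced by $a$.

\step{Step I: two Fourier multipliers.}
Let $k=(1,0)$. From \eqref{shift} we get $[S_k,S_{-k}]e_l=-4m_1(l)e_l$, where $m_1(a,0)=0$ and
\[
m_1(a,b)=\frac{ab^4}{(a^2+b^2)\big((a^2+b^2-1)^2+4b^2\big)},\qquad b\ne0 .
\]
The vertical shifts give $m_2(a,b)=m_1(b,a)$ in the same way. Both multipliers are $O(|l|^{-1})$, so they belong to $\g_{\mathbb C}$ by Lemma \ref{bony}.

We have $|m_1|\le1/10$, with equality exactly when $|a|=1$ and $|b|\in\{1,2\}$. For $|a|=1$, this is the inequality $(b^2-1)(b^2-4)\ge0$, valid for integer $b$. For $|a|\ge2$ and $b\neq0$, the denominator is at least
\[
(b^2+a^2-1)^3\ge\tfrac{27}4(a^2-1)b^4>10|a|b^4 .
\]

\step{Step II: the eight lowest modes.}
Let $E_{l',l}$ be the operator that sends $e_l$ to $e_{l'}$ and the other basis vectors to zero. Put $F_{l',l}=E_{l',l}-E_{-l,-l'}$.

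Let $m=m_1+m_2$ and $k=(1,0)$. The commutator $[m,S_k]$ is bounded, so $(5\operatorname{ad}m)^nS_k\in\g_{\mathbb C}$ for all $n\ge1$. This operator is obtained from \eqref{shift} by multiplying each coefficient by $5^n(m(l+k)-m(l))^n$.

Neither $m_1$ nor $m_2$ takes opposite signs at the two ends of a horizontal edge. Hence $|m(l+k)-m(l)|\le1/5$. By the equality cases in Step I, this bound is attained only on the edges $(0,1)\to(1,1)$ and $(-1,-1)\to(0,-1)$, and on both the difference is $+1/5$. Letting $n\to\infty$ gives $F_{(1,1),(0,1)}\in\g_{\mathbb C}$.

Repeat the argument with $m_1-m_2$, and with the two coordinates exchanged, and take adjoints. We find that $F_{l',l}\in\g_{\mathbb C}$ whenever $l,l'$ are neighbours on the cycle formed by the eight points of $\{-1,0,1\}^2\setminus\{0\}$.

If no two of $l,l',l''$ are equal or opposite, then
\[
[F_{l'',l'},F_{l',l}]=F_{l'',l},\qquad[F_{l',l},F_{l,l'}]=F_{l',l'}-F_{l,l}.
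\]
Moreover $F_{-l,-l}=-F_{l,l}$ and $F_{-l,l}=0$. Two points of the cycle that are not opposite are at most three steps apart. It follows that $F_{l',l}\in\g_{\mathbb C}$ for all $l,l'$ on the cycle. Therefore $\g\supset\mathfrak{so}(H_0)$, where $H_0\subset H$ is the real eight-dimensional space of these modes.

\step{Step III: all modes.}
Write $(v_1\wedge v_2)y=\ip{v_2}yv_1-\ip{v_1}yv_2$. Suppose that $\mathfrak{so}(H')\subset\g$, where $H'\supset H_0$ is a finite-dimensional space of real trigonometric polynomials. Let $\sigma\in\Sigma$, and let $v_1,v_2,v_3\in H'$ be orthonormal. Denote by $v_i'$ the component of $T_\sigma v_i$ orthogonal to $H'$. By Lemma \ref{bony},
\[
[T_\sigma,v_1\wedge v_2]=T_\sigma v_1\wedge v_2+v_1\wedge T_\sigma v_2\in\g ,
\]
and so $v_1'\wedge v_2+v_1\wedge v_2'\in\g$. Taking the bracket with $v_3\wedge v_2$ gives $v_1'\wedge v_3\in\g$. Further brackets with $\mathfrak{so}(H')$ give $v_1'\wedge H'\subset\g$. Hence $\mathfrak{so}(H'+\R\,T_\sigma v_1)\subset\g$.

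We can thus enlarge $H'$ repeatedly by applying the operators $T_\sigma$. The coefficient in \eqref{shift} is nonzero on every horizontal edge off the horizontal axis. The same holds for every vertical edge off the vertical axis. These edges connect $\mathbb Z^2\setminus\{0\}$, so $H'$ can be made to contain any given finite set of Fourier modes. Since $\g$ is weakly closed, it contains every bounded skew-symmetric operator. Lemma \ref{bony}(i) completes the proof.
\end{proof}

\end{document}
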